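# Round at Every Depth: The Shape of Geometric Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric initialization chooses the weights of a ReLU network so that its zero level-set starts near a sphere. It is justified by a law of large numbers, which fails once the depth is comparable to the width.

In this paper we ask what surface is produced beyond that point, and show that it is still round. For width $n$ and input dimension $d\le n^{1/4}$, the ratio of its largest to its smallest radius is $1+O(\sqrt{d/n})$. This rate is optimal, and it holds with a constant independent of the depth until the network becomes identically constant, at depth about $2^n$.

We also describe the fine geometry of the surface. Its deviation from a sphere converges to an explicit Gaussian field with Brownian roughness. When the depth far exceeds the width, its normal in a given direction becomes uniformly distributed on a hemisphere. The main tool is an exact finite-width comparison between ReLU and linear networks.

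## 1. Introduction

A neural implicit surface is the zero level-set
$$\mathcal S=\{x\in\mathbb R^d : f(x)=0\}$$
of a network $f$. Sign Agnostic Learning (SAL), introduced by Atzmon and Lipman [2], fits such a surface to unsigned data. Its loss cannot distinguish signed from unsigned solutions, so it relies on an initialization for which $f(x)\approx|x|-r$. This *geometric initialization* has since become a standard component of surface learning.

The approximation is proved in [2] at a fixed point and a fixed depth $L$, as the width $n$ grows. Every layer contributes a relative error of order $n^{-1/2}$, so the approximation breaks down when $L$ is of order $n$ [11]. We ask: *what shape does $\mathcal S$ have when the network is too deep for the law of large numbers?*

One might expect it to degenerate. In a deep linear network, the level-sets of the output norm are ellipsoids whose axis ratio grows exponentially with depth [18]. We prove that with ReLU the surface stays round, although it loses both its radius and its normals. For fixed $d$ the picture is as follows; the first row is known.

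| | $L\ll n$ | $L/n\to t\in(0,\infty)$ | $n\ll L\ll 2^n$ |
|---|---|---|---|
| Radius | $r$ | log-normal | diverges |
| Largest / smallest radius | $1+\Theta(n^{-1/2})$ | $1+\Theta(n^{-1/2})$ | $1+\Theta(n^{-1/2})$ |
| Normal | radial | explicit random tilt | uniform on a hemisphere |

## 2. Previous work

### 2.1. Geometric initialization

The initialization of [2] combines the variance scaling of He et al. [12] with a constant last layer. It was later used with eikonal losses [10] and in multiview reconstruction [20]. With one hidden layer, roundness at rate $\sqrt{d/n}$ is a variant of Dvoretzky's theorem for $\ell_1^n$ [8]. Theorem 1 below says that further layers do not change this rate.

### 2.2. Random ReLU networks

**One or two inputs.** Hanin and Nica [11] proved the log-normal limit. They use a sign symmetry which, at a single input, replaces the ReLUs by independent masks. Lu et al. [16] computed the probability that an input is mapped to zero. The angle between two inputs is described by Cho and Saul [5] at infinite width, and by [13, 15] at finite width.

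**All inputs at once.** Layer-by-layer arguments give distortion bounds of the form $(1+\varepsilon)^L$ [1]. Finer uniform estimates on angles, outputs and gradients appear in [3, 4, 6], all for widths growing at least linearly with depth. The closest work is that of Matzberger and Prochno [17], who study input recovery for $L=o(n)$. They exploit the fact that nearby directions undergo strongly correlated changes of length, and our treatment of the first $n/d$ layers rests on the same fact. These results do not reach $L\ge n$, which is our main concern.

**Gaussian comparison.** Theorem 2 is an inequality of Slepian type. Its proof combines the sign symmetry of [11] with the term-by-term replacement used in the contraction principle [14]. The cut probability we use is a Grassmann angle; its behavior under linear Gaussian maps is studied in [9].

## 3. Roundness at every depth

**Neural architecture.** Let $\nu$ be the ReLU and let $d\ge2$. A *layer* is a random map $Tx=\sqrt{2/n}\,\nu(Wx)$, where $W$ has $n$ rows and independent standard normal entries. For independent layers $T_1,T_2,\dots$ set
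$$h_L=T_L\circ\cdots\circ T_1,\qquad F_L(x)=\sqrt{\pi/n}\;\mathbf 1\cdot h_L(x).$$
The initialization of [2, Theorem 1] is $f=F_L-r$, possibly followed by an increasing odd function. Thus $\mathcal S=\{F_L=r\}$.

**Distortion.** Let $\mathbb S$ be the unit sphere of $\mathbb R^d$. The function $F_L$ is positively homogeneous. If it is positive on $\mathbb S$, then $\mathcal S$ is a star-shaped topological sphere with radial function $\rho=r/F_L$, and we define
$$\kappa_L=\max_{\mathbb S}\rho\,\big/\min_{\mathbb S}\rho .$$
Otherwise we set $\kappa_L=\infty$.

**Survival.** Fix $x_0\in\mathbb S$. A layer sends a nonzero vector to zero with probability $2^{-n}$, so
$$\mathbb P(h_L(x_0)\ne0)=(1-2^{-n})^L. \tag{1}$$
Let $\mathbb P^*$ be the law in which each layer in turn is conditioned not to send the image of $x_0$ to zero. On the first $L$ layers it equals $\mathbb P(\,\cdot\mid h_L(x_0)\neq0)$, so it is within $L2^{-n}$ of $\mathbb P$ in total variation. Throughout, $c,C>0$ are absolute constants that may change from line to line.

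**Theorem 1.** *Let $n\ge d^4$. For every $L\ge1$ and $s\ge0$,*
$$\mathbb P^*\Big(\log\kappa_L>C\sqrt{(d+s)/n}\Big)\le e^{-s}+Cn^{-1/60}.$$
*Conversely, for every $n$ and all $d,L\ge2$,*
$$\mathbb P\big(\kappa_L^2\ge1+c\sqrt{d/n}\big)\ge0.4 .$$

Together with (1), this determines the width that a round initial surface requires.

**Corollary.** *Let $L\ge2$ and $0<\varepsilon\le d^{-3/2}$. The least width for which $\mathbb P(\kappa_L\le1+\varepsilon)\ge0.9$ is $\Theta(d/\varepsilon^2+\log L)$.*

The lost radius can be restored with one forward pass, by dividing the last weight vector by $F_L(x_0)$. On the event $\kappa_L\le1+\varepsilon$, the resulting network satisfies
$$\big|f(x)-(|x|-r)\big|\le\varepsilon|x|\qquad\text{for all }x\in\mathbb R^d .$$

## 4. Comparison with linear networks

A layer changes the log-ratio of the lengths of two vectors at angle $\theta$ by a symmetric amount of size $\theta/\sqrt n$. It also reduces the angle by about $\theta^2/3\pi$ on average. The accumulated variance therefore telescopes, which explains roundness along two fixed directions.

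The difficulty is to control all directions. The nets supplied by moment bounds become exponentially fine with depth, and the union bound over them eventually fails. For deep layers we instead follow the whole image of the sphere, through its *cut probability*. For a nonempty compact set $A$ and a standard Gaussian vector $\xi$, this is
$$\gamma(A)=\mathbb P\Big(\min_{x\in A}\xi\cdot x\le0\le\max_{x\in A}\xi\cdot x\Big).$$
Let $\Lambda_L$ have the law of $|h_L(x)|$ for a unit vector $x$.

**Theorem 2.** *Let $A$ be a nonempty compact set of inputs, in any dimension.*

*(i) Let $\xi,\xi'$ be standard Gaussian vectors, independent of $h_L$ and $\Lambda_L$ respectively. Then $\max_{x\in A}\xi\cdot h_L(x)$ is stochastically dominated by $\Lambda_L\max_{x\in A}\xi'\cdot x$.*

*(ii) Let $u\in A$ be nonzero, and let $\mathbb E^*$ denote expectation given $Tu\ne0$. Then $\mathbb E^*\gamma(TA)\le\gamma(A)$.*

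*(iii) There is an absolute $c_1>0$ such that, if moreover $n\ge C$ and $\gamma(A)\le c_1/\sqrt n$, then*
$$\mathbb E^*\sqrt{\gamma(TA)}\le(1-c/n)\sqrt{\gamma(A)}.$$

Parts (i) and (ii) have no error term. This is needed because the gain in (iii) is only of order $1/n$ per layer.

## 5. Properties

### 5.1. The limit shape

For $\theta\in[0,\pi]$ define
$$\psi(\theta)=\arccos\Big(\cos\theta+\frac{\sin\theta-\theta\cos\theta}{\pi}\Big),$$
$$v(\theta)=3-\frac{3\sin\theta\cos\theta+(\pi-\theta)(1+2\cos^2\theta)}{\pi},\qquad V(\theta)=\sum_{\ell\ge0}v(\psi^{\ell}(\theta)),$$
where $\psi^\ell$ is the $\ell$-th iterate.

**Theorem 3.** *Fix $d$, and let $n,L\to\infty$ at arbitrary relative rates. Under $\mathbb P^*$, the function $\sqrt n\log(\rho(x)/\rho(x_0))$ converges in law in $C(\mathbb S)$ to the centered Gaussian field $B$ with*
$$B(x_0)=0,\qquad \mathbb E\,(B(x)-B(y))^2=V(\angle(x,y)).$$
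*Moreover, $V(\theta)\sim6\pi\theta$ as $\theta\to0$.*

Here the function may be set to zero on the event $\kappa_L=\infty$, whose probability tends to zero. The limit does not depend on $L/n$. Its increments have size $\sqrt\theta$, as for Brownian motion.

### 5.2. Normals and area

**Theorem 4.** *Fix $d$, and let $n\to\infty$ with $L/n\to t\in[0,\infty]$. Under $\mathbb P^*$, the outer unit normal of $\mathcal S$ at $\rho(x_0)x_0$ converges in law.*

*(i) If $t<\infty$, the limit is the direction of $x_0+\sigma_t\xi$, where $\xi$ is standard Gaussian in $x_0^\perp$ and, for an independent Brownian motion $b$,*
$$\sigma_t^2=\int_0^{2t}e^{2b_s-s}\,ds .$$

*(ii) If $t=\infty$, the limit is uniform on the hemisphere centered at $x_0$.*

*(iii) Let $\mathcal A$ be the area of $\mathcal S$ divided by that of the sphere of radius $\rho(x_0)$. Then $\liminf\mathbb E^*[\mathcal A;\,\kappa_L\le1+n^{-1/4}]$ exceeds $1$ if $t>0$, and is infinite if $t=\infty$.*

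Parts (i) and (ii) are consistent with Dufresne's identity $\sigma_\infty^2\overset{d}{=}1/\chi_1^2$ [7]. A deep initial surface thus behaves like a random Schwarz lantern: after rescaling it converges uniformly to a smooth surface, but its normals and area do not converge to those of that surface.

**Limitations.** We do not know whether the condition $n\ge d^4$ can be removed. It is harmless for surfaces in $\mathbb R^3$, but restrictive when a long latent code is part of the input. The constants and the term $n^{-1/60}$ are not optimized. Skip connections and training are not treated.

## 6. Conclusions

Geometric initialization needs $n\gg L$ to produce the intended radius and normals, but only $n\gg\log L$ to produce a round surface. The remaining deviation from a sphere has a Gaussian limit that is the same for all ratios of depth to width. A natural next question is whether losses that use only values, such as SAL, tolerate deep initial surfaces better than losses that use gradients.

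## 7. Appendix

### 7.1. Preliminaries

Write $\hat x=x/|x|$, and let $W_i$ denote the $i$-th row of $W$. Except in Theorem 2(i),(ii) and the lower bound of Theorem 1, we may assume that $n$ exceeds an absolute constant. By (1), $\mathbb P^*\le2\mathbb P$ for networks of depth at most $n$.

We use Gaussian concentration, the Sudakov–Fernique inequality and Bernstein's inequality [19]. The last says that if $Z$ is the mean of $n$ i.i.d. centered variables of sub-exponential norm at most $a$, then
$$\mathbb Ee^{\lambda Z}\le e^{C\lambda^2a^2/n}\qquad\text{for }|\lambda|a\le cn. \tag{2}$$

**One input.** Call $T$ *regular* at $x\neq0$ if both $|T\hat x|$ and $\sqrt{\pi/n}\,\mathbf 1\cdot T\hat x$ lie in $[1/2,2]$. By (2), this fails with probability at most $Ce^{-cn}$.

The variable $\Lambda_L$ is a product of $L$ independent copies of $\eta=\sqrt{2/n}\,\chi_k$, where $k\sim\mathrm{Bin}(n,1/2)$. Under $\mathbb P^*$ each $k$ is conditioned to be positive. We have
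$$\mathbb E\Lambda_L\le1,\qquad(\mathbb E\Lambda_L^p)^{1/p}\le e^{CpL/n}\ \ (2\le p\le cn),\qquad\mathbb E^*\Lambda_L^{-1/2}\le C\ \ (L\le n). \tag{3}$$
To see this, put $X=\eta^2-1$, so that $\mathbb EX=0$ and $\mathbb EX^2=5/n$. The first two bounds follow from Jensen's inequality, from $\eta^p\le e^{pX/2}$, and from (2). For the third, use $\eta^{-1/2}\le1-X/4+CX^2$ when $\eta\ge1/2$. The complementary event contributes at most $Ce^{-cn}$ by Hölder's inequality, since $\mathbb E^*\eta^{-3/4}\le Cn^{3/8}$. Hence $\mathbb E^*\eta^{-1/2}\le1+C/n$.

**Width and charts.** The Gaussian width $w(A)=\mathbb E\max_{a\in A}\xi\cdot a$ satisfies $\operatorname{diam}A\le\sqrt{2\pi}\,w(A)$. If $0\in A$, Gaussian concentration therefore gives
$$\Big(\mathbb E\max_{a\in A}|\xi\cdot a|^3\Big)^{1/3}\le Cw(A). \tag{4}$$

The cut probability is unchanged when points are multiplied by positive scalars. Let $u$ be the direction of a marked nonzero point of $A$, and suppose that $u\cdot x>0$ on $A$. This holds whenever $\gamma(A)<1/2$, because two points at angle $\theta$ are separated with probability $\theta/\pi$. Define the *chart*
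$$A^\flat=\{x/(u\cdot x)-u:x\in A\}\subset u^\perp ,$$
which contains $0$. Put $w=w(A^\flat)$ and $M=\max_{a\in A^\flat}\xi\cdot a\ge 0$.

Then $\gamma(A)=\mathbb P(|\xi\cdot u|\le M)$, and $\xi\cdot u$ is independent of $M$. The Paley–Zygmund inequality and a Taylor expansion of the normal distribution function, each combined with (4), give
$$c\min(w,1)\le\gamma(A)\le w,\qquad\gamma(A)=\sqrt{2/\pi}\;w\,(1+O(w^2)). \tag{5}$$

### 7.2. Proof of Theorem 2

**(i)** Consider one layer and the sum $\sum_i\xi_i\nu(W_i\cdot x)$. Fix $i$ and condition on the other terms, whose sum we call $R(x)$. Condition also on $(\xi_i,W_i)$ up to a common sign. This determines $p(x)=\xi_iW_i\cdot x$, and the $i$-th term equals $\max(p,0)$ or $\min(p,0)$, each with probability $1/2$.

Let $M_0=\max_AR$ and $M_1=\max_A(R+p)$. Then
$$\max_A\big(R+\max(p,0)\big)=\max(M_0,M_1),\qquad\max_A\big(R+\min(p,0)\big)\le\min(M_0,M_1).$$
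So the maximum is stochastically dominated by a uniform choice from $M_0,M_1$. This is exactly what we obtain by replacing the $i$-th term with $\delta_ip$, where $\delta_i$ is an independent Bernoulli$(1/2)$ variable.

Replace the terms one at a time. The resulting process $\sqrt{2/n}\sum_i\delta_i\xi_iW_i\cdot x$ has the law of $\eta\,\xi'\cdot x$, with $\eta$ independent of $\xi'$. This proves the case $L=1$. For general $L$, apply it conditionally to the set $h_{L-1}(A)$ and use induction. Multiplication by an independent nonnegative factor preserves stochastic order.

**(ii)** By symmetry, $1-\gamma(A)=2\mathbb P(\max_A\xi\cdot x<0)$. Since $\mathbb P(\eta>0)=1-2^{-n}$, part (i) gives
$$\mathbb E[1-\gamma(TA)]\ge(1-2^{-n})(1-\gamma(A)).$$
If $Tu=0$ then $\gamma(TA)=1$. Dividing by $\mathbb P(Tu\ne0)=1-2^{-n}$ proves the claim.

**(iii)** We may assume that $|u|=1$ and $\gamma:=\gamma(A)>0$. Let $U=\gamma(TA)/\gamma$. In view of (ii) and the identity
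$$\sqrt U=\tfrac12(1+U)-\tfrac12(\sqrt U-1)^2, \tag{6}$$
it suffices to show that
$$\mathbb P^*\big(|U-1|>c_1/\sqrt n\big)\ge c. \tag{7}$$
We obtain this fluctuation by resampling $|Wu|$.

By (5), $w:=w(A^\flat)\le Cc_1/\sqrt n$. Write $Wu=\alpha z$ with $\alpha>0$ and $|z|=1$, and let $G$ be the restriction of $W$ to $u^\perp$. Under both $\mathbb P$ and $\mathbb P^*$, the variables $\alpha,z,G$ are independent and $\alpha\sim\chi_n$. Up to positive scalars, the points of $TA$ are
$$\alpha\nu(z)+\phi_\alpha(a),\qquad\phi_\alpha(a)=\nu(\alpha z+Ga)-\alpha\nu(z),\qquad a\in A^\flat .$$

Take two independent copies $\alpha_1,\alpha_2$ with the same $z$ and $G$. They give two copies $U_1,U_2$ of $U$. Put $m_i=\max_{a\in A^\flat}|(Ga)_i|$. With probability at least $c$, all of the following hold:
$$\alpha_1\in[\sqrt n-2,\sqrt n-1],\qquad\alpha_2\in[\sqrt n,\sqrt n+1],\qquad|\nu(z)|\ge1/2,$$
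$$\sum_im_i^2\le Cnw^2,\qquad\sum_i|z_i|\,\mathbf 1\{\sqrt n|z_i|\le2m_i\}\le C\sqrt n\,w^2 .$$
The first line uses the central limit theorem for $\chi_n$ and the fact that $|\nu(z)|^2\to1/2$ in probability. The second follows from Markov's inequality, since $\mathbb Em_i^2\le Cw^2$ by (4), and $\sqrt nz_i$ is independent of $m_i$ with uniformly bounded density. We work on this event.

Let $P$ be the orthogonal projection onto $\nu(z)^\perp$, and let $S_j=w(P\phi_{\alpha_j}(A^\flat))$. Since $|\phi_\alpha(a)|\le|Ga|\le C\sqrt n\,w$, the chart of the $j$-th copy of $TA$ consists of the points
$$\frac{P\phi_{\alpha_j}(a)}{\alpha_j|\nu(z)|\,(1+O(w))},\qquad a\in A^\flat,$$
with an error uniform in $a$. This set contains $0$, so its width $w_j$ satisfies
$$S_j=\alpha_j|\nu(z)|\,w_j\,(1+O(w)). \tag{8}$$

The $\alpha$-derivative of the $i$-th coordinate of $\phi_\alpha(a)$ is at most $|z_i|$ in absolute value, and it vanishes unless $\alpha|z_i|\le m_i$. Since $\mathbb E|(P\xi)_i|\le1$, it follows that
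$$|S_2-S_1|\le3\sum_i|z_i|\,\mathbf 1\{\sqrt n|z_i|\le2m_i\}\le Cc_1w. \tag{9}$$

Suppose that $|U_j-1|\le c_1/\sqrt n$ for both $j$. Then (5) gives $w_j=w(1+O(c_1/\sqrt n))$, and (8) gives $S_j=\alpha_j|\nu(z)|w+O(c_1w)$. Hence $S_2-S_1\ge(1/2-Cc_1)w$. The constants here do not depend on $c_1$, so this contradicts (9) when $c_1$ is small.

Thus, with probability at least $c$, one of $U_1,U_2$ differs from $1$ by more than $c_1/\sqrt n$. This proves (7). ∎

### 7.3. Proof of Theorem 1

For the upper bound, let $n\ge d^4$ and $\ell_0=\lfloor n/d\rfloor$. We control the first $\ell_0$ layers by chaining and the remaining ones by Theorem 2.

#### 7.3.1. Two inputs

**Lemma 1.** *Let $x,y$ be unit vectors, and let $\mathcal G$ be the event that $T$ is regular at both. Put $q=|x-y|$ and $q'=|\widehat{Tx}-\widehat{Ty}|$. Let $\zeta$ be either $\log(|Tx|/|Ty|)$ or $\log(\mathbf 1\cdot Tx/\mathbf 1\cdot Ty)$. There are absolute $c_0,C_0>0$ such that, for $|\lambda|\le c_0n$ and $0\le\mu\le c_0n$,*
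$$\mathbb E\,\mathbf 1_{\mathcal G}\,e^{\lambda\zeta+\mu q'}\le\exp\big(\mu q(1+C_0/n)-c_0\mu q^2+C_0\lambda^2q^2/n\big).$$

*Proof.* Assume $q>0$. Put $X=|Tx|^2-1$, $X'=|Ty|^2-1$ and $Q=|Tx-Ty|^2/q^2$. Let $\theta=\angle(x,y)$. The formula $\mathbb E\,Tx\cdot Ty=\cos\psi(\theta)$ of [5] gives
$$\mathbb EQ=1-\frac{2(\sin\theta-\theta\cos\theta)}{\pi q^2}\le1-cq .$$

For nonzero vectors, $|a-a'|^2\ge|a||a'|\,|\hat a-\hat a'|^2$. Also $(1+X)^{-1}\le1-X+4X^2$ on $\mathcal G$. So on $\mathcal G$,
$$\frac{q'}q\le\sqrt{\frac{Q}{|Tx||Ty|}}\le\frac Q2+\frac1{4(1+X)}+\frac1{4(1+X')}\le1-cq+Z+X^2+X'^2,$$
where $Z=(Q-\mathbb EQ)/2-(X+X')/4$ satisfies (2) with $a=C$. By (2), $\mathbb P(X^2>\tau)\le2e^{-cn\tau}$ for $0\le\tau\le9$. Since $X^2\le9$ on $\mathcal G$, we get $\mathbb Ee^{\mu X^2\mathbf 1_{\mathcal G}}\le e^{C\mu/n}$ for $0\le\mu\le cn$, and likewise for $X'$.

On $\mathcal G$ we have $|\zeta|\le2|Z'|$, where $Z'$ is $X-X'$ or $\sqrt{\pi/n}\,\mathbf 1\cdot(Tx-Ty)$, according to the choice of $\zeta$. Both satisfy (2) with $a=Cq$. A reflection exchanges $x$ and $y$, so $\zeta\mathbf 1_{\mathcal G}$ is symmetric. Hence, for $|\lambda|\le cn$,
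$$\mathbb Ee^{\lambda\zeta\mathbf 1_{\mathcal G}}\le\mathbb E\cosh(2\lambda Z')\le e^{C\lambda^2q^2/n}.$$

Hölder's inequality with four factors now bounds the logarithm of the expectation in the lemma by
$$\mu q-c\mu q^2+C(\mu^2q^2+\mu q+\lambda^2q^2)/n .$$
For small $c_0$, the term in $\mu^2$ is absorbed by $c\mu q^2/2$. ∎

We iterate this lemma in two ways. Let $L\le n$, let $q_\ell=|\hat h_\ell(x)-\hat h_\ell(y)|$, and let $\mathcal R_\ell$ be the event that the first $\ell$ layers are regular at the successive images of $x$ and $y$.

First, write $\log(F_L(x)/F_L(y))=\zeta_1+\dots+\zeta_L$, using the second choice of $\zeta$ in the last layer only. For $|\lambda|\le cn$ set
$$\mu_\ell=\frac{C_0\lambda^2}{c_0n}(1+C_0/n)^{L-\ell}\le c_0n .$$
By Lemma 1, $\mathbf 1_{\mathcal R_\ell}\exp(\lambda\sum_{i\le\ell}\zeta_i+\mu_\ell q_\ell)$ is a supermartingale. Its initial value is at most $e^{C\lambda^2|x-y|/n}$. Optimizing over $\lambda$ gives, in any input dimension and for all $s\ge0$,
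$$\mathbb P\Big(\mathcal R_L,\ \Big|\log\frac{F_L(x)}{F_L(y)}\Big|>C\sqrt{\frac{|x-y|\,s}{n}}+\frac{Cs}n\Big)\le2e^{-s}. \tag{10}$$

Second, take $\lambda=0$ and $q_*=C_1d\log n/n$, with $C_1$ a large constant. Since $q^2\ge2q_*q-q_*^2$ and $C_0/n\le c_0q_*<1$, Lemma 1 gives
$$\mathbb E\,\mathbf 1_{\mathcal G}e^{\mu(q'-q_*)}\le e^{\mu(1-c_0q_*)(q-q_*)}.$$
Iterating backwards from $\mu=c_0n$, we obtain
$$\mathbb E\,\mathbf 1_{\mathcal R_{\ell_0}}e^{c_0n(q_{\ell_0}-q_*)}\le\exp\big(2c_0n(1-c_0q_*)^{\ell_0}\big)\le C. \tag{11}$$

For very close inputs we use a different bound. For $p\ge2$ and all $x,y$,
$$\mathbb E|h_L(x)-h_L(y)|^p\le|x-y|^p\,\mathbb E\Lambda_L^p. \tag{12}$$
It suffices to prove this for one layer. Condition on $W_i$ up to sign. The two possible values $a,a'$ of $|\nu(W_i\cdot x)-\nu(W_i\cdot y)|$ add up to $|W_i\cdot(x-y)|$. For $R\ge0$ the function $\Phi(a)=(R+a^2)^{p/2}$ is convex, so $\Phi(a)+\Phi(a')\le\Phi(0)+\Phi(a+a')$. Replacing the coordinates one at a time by $\delta_iW_i\cdot(x-y)$ can thus only increase the moment, which gives (12).

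#### 7.3.2. The first layers

For $k\ge0$, fix a $2^{-k}$-net $\mathcal N_k$ of $\mathbb S$ that contains $x_0$ and has at most $(3\cdot2^k)^d$ points. Let $\mathcal N_{-1}=\{x_0\}$, and let $\Pi_kx$ be a point of $\mathcal N_k$ nearest to $x$. A *link* of level $k\ge0$ is a pair $(\Pi_kx,\Pi_{k-1}x)$. There are at most $(3\cdot2^k)^{2d}$ of them, each of length at most $3\cdot2^{-k}$. Put $K=\lceil10\log_2n\rceil$.

**Lemma 2.** *Let $L\le\ell_0$ and $0\le s\le\log n$. With $\mathbb P^*$-probability at least $1-e^{-s}-Cn^{-1/2}$, $F_L$ is positive on $\mathbb S$ and, for all $-1\le j\le K$,*
$$\sup_{x\in\mathbb S}\Big|\log\frac{F_L(x)}{F_L(\Pi_jx)}\Big|\le C\sqrt{\frac{(j+2)d+s}{2^jn}}+\frac{Cd\log^2n}n. \tag{13}$$
*Moreover, $\gamma(h_{\ell_0}(\mathbb S))\le n^{-3/5}$ with $\mathbb P^*$-probability at least $1-Cn^{-1/2}$.*

*Proof.* The nets up to level $K$ have at most $e^{Cd\log n}$ points. Outside an event of probability $Ce^{-cn}$, all $L$ layers are therefore regular at the images of all these points.

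Apply (10) to the links of each level $k\le K$, with $s_k=C(k+1)d+s$ in place of $s$. For large $C$ the total failure probability under $\mathbb P^*$ is at most $e^{-s}$. Summing over $j<k\le K$ gives (13) with $F_L(\Pi_Kx)$ in place of $F_L(x)$.

By regularity and (3), $F_L(x_0)\ge|h_{L-1}(x_0)|/2\ge1/n$ except with probability $Cn^{-1/2}$. The case $j=-1$ then shows that $F_L\ge1/(2n)$ on $\mathcal N_K$. Since $F_L\le\sqrt\pi|h_L|$, also $|h_L|\ge1/(4n)$ there.

It remains to bound $\Delta(x)=h_L(x)-h_L(\Pi_Kx)$, which is a sum over links of levels $k>K$. Take $p=4d$, so that $(\mathbb E\Lambda_L^p)^{1/p}\le C$ by (3). For an independent standard Gaussian $\xi$, (12) gives
$$\mathbb E\sup_x|\xi\cdot\Delta(x)|\le C\sqrt p\sum_{k>K}(3\cdot2^k)^{2d/p}\,2^{-k}\le Cn^{-4}.$$
So, except with probability $C/n$ over the network,
$$\mathbb E_\xi\sup_x|\xi\cdot\Delta(x)|\le n^{-3},\qquad\text{and hence}\qquad\sup_x|\Delta(x)|\le2n^{-3}.$$
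Thus $|F_L(x)/F_L(\Pi_Kx)-1|\le Cn^{-2}$, which proves (13).

For the last claim, take $L=\ell_0$, $s=\log n$ and $u=\hat h_L(x_0)$. By (11) and a union bound, $|\hat h_L(x)-u|\le Cd\log n/n$ on $\mathcal N_K$, except with probability $C/n$. The rescaled points $y(x)=h_L(x)/|h_L(\Pi_Kx)|$ then satisfy $|y(x)-u|\le1/2$ and
$$\mathbb E_\xi\sup_x|\xi\cdot(y(x)-u)|\le C\sqrt{\log|\mathcal N_K|}\;\frac{d\log n}n+4n^{-2}\le\frac{C(d\log n)^{3/2}}n .$$
The chart of $h_L(\mathbb S)$ is obtained by projecting $y(x)-u$ onto $u^\perp$ and dividing by $u\cdot y(x)\ge1/2$. Its width is therefore at most twice the last bound. By (5) and $d\le n^{1/4}$,
$$\gamma(h_L(\mathbb S))\le Cn^{-5/8}\log^{3/2}n\le n^{-3/5}.\qquad∎$$

#### 7.3.3. The remaining layers

**Lemma 3.** *Let $L>\ell_0$. With $\mathbb P^*$-probability at least $1-Cn^{-1/60}$, $F_L$ is positive on $\mathbb S$, and $\log(F_L/F_{\ell_0})$ varies by at most $Cn^{-11/20}$ over $\mathbb S$.*

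*Proof.* Put $\gamma_\ell=\gamma(h_\ell(\mathbb S))$. By Lemma 2 we may condition on the first $\ell_0$ layers and assume that $\gamma_{\ell_0}\le n^{-3/5}$, and that layer $\ell_0$ is regular at the image of $x_0$.

Let $\tau$ be the first $\ell\ge\ell_0$ with $\gamma_\ell>c_1/\sqrt n$. By Theorem 2(ii), $\gamma_\ell$ is a nonnegative supermartingale, so $\mathbb P^*(\tau<\infty)\le Cn^{-1/10}$. By Theorem 2(iii) and Jensen's inequality,
$$\mathbb E^*\,\mathbf 1_{\tau>\ell}\,\gamma_\ell^{1/3}\le n^{-1/5}e^{-c(\ell-\ell_0)/n}. \tag{14}$$

Split the remaining layers into blocks with endpoints $\ell_i=\min(\ell_0+in,L)$. For $\ell_i<L$, let $H_i$ be the composition of layers $\ell_i+1,\dots,\ell_{i+1}$. On the event $\tau>\ell_i$ define
$$A_i=\hat h_{\ell_i}(\mathbb S),\qquad u_i=\hat h_{\ell_i}(x_0),\qquad D_i=\frac{\operatorname{diam}H_i(A_i)}{|H_i(u_i)|}.$$
For every $x$, block $i$ multiplies the ratio $|h_\ell(x)|/|h_\ell(x_0)|$ by a factor in $[1-D_i,1+D_i]$.

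The set $A_i$ is the image of $u_i+A_i^\flat$ under projection onto the unit ball, which is $1$-Lipschitz. So $w(A_i)\le w(A_i^\flat)\le C\gamma_{\ell_i}$, by Sudakov–Fernique and (5). Conditionally on the first $\ell_i$ layers, Theorem 2(i) and (3) give
$$\mathbb E^*\operatorname{diam}H_i(A_i)\le C\,\mathbb E\,w(H_i(A_i))\le C\gamma_{\ell_i}.$$
By Hölder's inequality and (3), under the same conditioning,
$$\mathbb E^*D_i^{1/3}\le\big(\mathbb E^*\operatorname{diam}H_i(A_i)\big)^{1/3}\big(\mathbb E^*|H_i(u_i)|^{-1/2}\big)^{2/3}\le C\gamma_{\ell_i}^{1/3}.$$

Summing over the blocks with (14) gives
$$\mathbb E^*\,\mathbf 1_{\tau=\infty}\Big(\gamma_L^{1/3}+\sum_iD_i^{1/3}\Big)\le Cn^{-1/5}.$$
Apply Markov's inequality at level $n^{-11/60}$ and take cubes. Except with probability $Cn^{-1/60}$, we have $\tau=\infty$ and $\gamma_L+\sum_iD_i\le n^{-11/20}$. On this event $\log(|h_L|/|h_{\ell_0}|)$ varies by at most $Cn^{-11/20}$ over $\mathbb S$.

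Finally, for $\ell\in\{\ell_0,L\}$, the function $F_\ell/|h_\ell|=\sqrt{\pi/n}\,\mathbf 1\cdot\hat h_\ell$ varies by at most $C\gamma_\ell$, because all angles in $h_\ell(\mathbb S)$ are at most $\pi\gamma_\ell$. Its value at $x_0$ is at least $1/4$ if layer $\ell$ is regular at the image of $x_0$. For $\ell=L$ this fails with probability at most $Ce^{-cn}$. The lemma follows. ∎

#### 7.3.4. Completing the proof

**Upper bound.** We may assume that $s\le\log n$, since a failure probability of $1/n$ is absorbed in $Cn^{-1/60}$. Apply (13) with $j=-1$ at depth $\min(L,\ell_0)$, and then Lemma 3 if $L>\ell_0$. Both $d\log^2n/n$ and $n^{-11/20}$ are at most $C\sqrt{d/n}$.

**Lower bound.** Condition on the matrix $W$ of the first layer, and let $\Sigma=W^TW$. If $T_1$ vanishes somewhere on $\mathbb S$, then $\kappa_L=\infty$. Otherwise, let $x$ maximize and $y$ minimize $|T_1\cdot|$ on $\mathbb S$. The identity $|T_1u|^2+|T_1(-u)|^2=2|Wu|^2/n$ shows that
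$$|T_1x|^2/|T_1y|^2\ge\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma).$$
The outputs of the rest of the network at $\widehat{T_1x}$ and $\widehat{T_1y}$ are exchangeable. With probability at least $1/2$ the first is no smaller than the second, and then $\kappa_L^2\ge\lambda_{\max}/\lambda_{\min}$.

Now $\lambda_{\min}\le\Sigma_{11}=\chi_n^2$. The rest of the first column of $\Sigma$ has norm $\chi_n\chi'_{d-1}$, where $\chi'_{d-1}$ is an independent chi variable, and $\lambda_{\max}-\lambda_{\min}$ is at least twice this norm. So the ratio is at least $1+2\chi'_{d-1}/\chi_n$, which exceeds $1+c\sqrt{d/n}$ with probability at least $0.8$. ∎

### 7.4. Proof of Theorem 3

The iterates $\psi^\ell(\theta)$ decrease to $0$. As $\theta\to0$, Taylor expansion gives $\theta-\psi(\theta)\sim\theta^2/(3\pi)$ and $v(\theta)\sim2\theta^2$. Thus $v(\theta)\sim6\pi(\theta-\psi(\theta))$, and telescoping shows that $V$ is finite with $V(\theta)\sim6\pi\theta$.

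Since $n^{-11/20}=o(n^{-1/2})$, Lemma 3 allows us to replace $L$ by $\min(L,\ell_0)$. Then $\mathbb P$ and $\mathbb P^*$ differ by $o(1)$ in total variation.

**Finitely many directions.** Fix finitely many points of $\mathbb S$ and an integer $j$. By the law of large numbers, an initial angle $\theta$ becomes $\psi^\ell(\theta)+o_{\mathbb P}(1)$ after $\ell\le j$ layers. For a unit vector $u$,
$$\sqrt n\log|Tu|=\frac1{\sqrt n}\sum_i\big(\nu(W_i\cdot u)^2-\tfrac12\big)+o_{\mathbb P}(1).$$
For standard normals $g,g'$ with correlation $\cos\theta$, the degree-two formula of [5] gives $\mathbb E(\nu(g)^2-\nu(g')^2)^2=v(\theta)$.

Apply the multivariate central limit theorem to each layer, conditionally on the earlier ones. The limiting covariances are deterministic, so the $j$ contributions are asymptotically independent. Hence $\sqrt n\log|h_j|$ converges on our finite set to a centered Gaussian vector with increment variances $\sum_{\ell<j}v(\psi^\ell(\theta))$.

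Next, apply (10) to the last $L-j$ layers, with inputs $\hat h_j(x)$ and $\hat h_j(x_0)$. Let $\theta=\angle(x,x_0)$. These layers contribute at most $C\sqrt{s\,\psi^j(\theta)}+o(1)$ to $\sqrt n\,|\log(F_L(x)/F_L(x_0))|$, except with probability $2e^{-s}+o(1)$. Letting $j\to\infty$ and then $s\to\infty$ gives finite-dimensional convergence to $B$. Passing from $F_L$ to $\rho$ only changes the sign, and $B$ is symmetric.

**Uniformity.** The field $B$ has a continuous version because $V(\theta)=O(\theta)$. Let $Z_n=\sqrt n\log(\rho/\rho(x_0))$. For each $j$, we have shown that $Z_n\circ\Pi_j$ converges in law to $B\circ\Pi_j$, and $B\circ\Pi_j\to B$ uniformly as $j\to\infty$. By (13), for every $\varepsilon>0$,
$$\lim_{j\to\infty}\limsup_{n\to\infty}\mathbb P^*\big(\|Z_n-Z_n\circ\Pi_j\|_\infty>\varepsilon\big)=0 .$$
These three facts give convergence in law in the uniform norm. ∎

### 7.5. Proof of Theorem 4

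Under $\mathbb P^*$, almost surely no preactivation vanishes at $x_0$, so $F_L$ is differentiable there. By homogeneity,
$$\nabla F_L(x_0)/F_L(x_0)=x_0+Y,\qquad Y\perp x_0,$$
and the normal is the direction of $x_0+Y$. By the Cramér–Wold theorem, it suffices to find the limit of $Y\cdot z$ for each unit vector $z\perp x_0$.

Write
$$\frac{Dh_\ell(x_0)z}{|h_\ell(x_0)|}=y_\ell\,\hat h_\ell(x_0)+a_\ell,\qquad a_\ell\perp h_\ell(x_0),\qquad\beta_\ell=|a_\ell|,$$
so that $y_0=0$ and $\beta_0=1$. The next weight matrix acts independently on the two orthogonal components. If $k\ge1$ neurons are active, it follows that
$$y_{\ell+1}=y_\ell+\beta_\ell\,g/\chi_k,\qquad\beta_{\ell+1}=\beta_\ell\,\chi'_{k-1}/\chi_k. \tag{15}$$
Here $g$ is standard normal, $\chi'_0=0$, and $g,\chi_k,\chi'_{k-1}$ are independent given $k$. All these variables are drawn afresh in each layer.

For $k\ge2$, the gamma-function formula for chi moments gives $\mathbb E\chi'_{k-1}\,\mathbb E\chi_k^{-1}=1$. Hence $\mathbb E^*\beta_L\le1$. The last layer gives
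$$Y\cdot z=y_L+\frac{\mathbf 1\cdot a_L}{\mathbf 1\cdot\hat h_L(x_0)}.$$
Given its length, $a_L$ is isotropic in a $(k-1)$-dimensional subspace of the active coordinates. The numerator thus has conditional second moment at most $2\beta_L^2$. The denominator is at least $c\sqrt n$ when the layer is regular. So $Y\cdot z-y_L\to0$ in probability.

**(i)** With probability tending to one, $k\ge n/4$ in all of the first $O(n)$ layers. Conditionally on this, the increments $\log(\chi'_{k-1}/\chi_k)$ are i.i.d. Given $k$, they have mean $-1/(2k)+O(k^{-2})$, variance $1/k+O(k^{-2})$ and fourth moment $O(k^{-2})$.

Since $k/n\to1/2$, the functional central limit theorem shows that $\beta_{\lfloor ns/2\rfloor}$ converges to $e^{b_s-s/2}$ on compact intervals. Also $\chi_k^2=(1+o_{\mathbb P}(1))\,n/2$ uniformly over these layers. Given all the chi variables, $y_L$ is centered Gaussian by (15), with variance
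$$(1+o_{\mathbb P}(1))\,\frac2n\sum_{\ell<L}\beta_\ell^2 .$$
This converges in law to $\sigma_t^2$, so $Y$ converges in law to $\sigma_t\xi$.

**(ii)** Let $\mathcal C$ be an independent standard Cauchy variable. Given $k$, the variable $(g+\chi'_{k-1}\mathcal C)/\chi_k$ has the law of $(\xi\cdot\xi')/(\xi\cdot\xi'')$, for independent standard Gaussian vectors in $\mathbb R^k$. Conditioning on $\xi$ shows that it is again standard Cauchy. By (15) and induction, $y_L+\beta_L\mathcal C$ is standard Cauchy for every $L$.

The ratio $\chi'_{k-1}/\chi_k$ has mean at most $1$. By the central limit theorem, it differs from $1$ by at least $n^{-1/2}$ with probability at least $c$. Identity (6) therefore gives $\mathbb E^*\sqrt{\beta_L}\le(1-c/n)^L\to0$, so $y_L$ converges to a standard Cauchy variable.

Thus $Y$ converges in law to $\xi/|g|$, with $\xi$ standard Gaussian in $x_0^\perp$ and $g$ an independent standard normal. The direction of $|g|x_0+\xi$ is uniform on the hemisphere.

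**(iii)** Let $\mathcal O=\{\kappa_L\le1+n^{-1/4}\}$. By Theorem 1, $\mathbb P^*(\mathcal O)\to1$. Define $Y(x)$ as above at almost every direction $x$. On $\mathcal O$, the area formula for a radial graph shows that $\mathcal A$ is $1+O(n^{-1/4})$ times the average of $\sqrt{1+|Y(x)|^2}$ over $\mathbb S$.

The event $\mathcal O$ is rotation invariant, and on it $\mathbb P^*$ is a constant multiple of $\mathbb P$. Therefore
$$\mathbb E^*[\mathcal A;\mathcal O]=(1+o(1))\,\mathbb E^*\big[\sqrt{1+|Y|^2};\mathcal O\big].$$
By Fatou's lemma, the lower limit is at least $\mathbb E\sqrt{1+\sigma_t^2|\xi|^2}>1$ when $0<t<\infty$. When $t=\infty$ it is at least $\mathbb E\,|\xi|/|g|=\infty$. ∎
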